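# Appointment Scheduling Without α-Monotone Costs: Tight Limits on Approximation

Claude

*Autonomous unpublished manuscript*

We study the choice of appointment dates for a fixed sequence of $n$ jobs with bounded, integer, possibly dependent random durations. Begen and Queyranne minimize the expected underage and overage cost with polynomially many expected cost evaluations when the cost rates are α-monotone. We determine what can be achieved for arbitrary nonnegative rates. For every $r>1$, the worst-case number of evaluations that a randomized algorithm needs for an $r$-approximation is $(r/(r-1))^n$, up to factors polynomial in $n$, in $r/(r-1)$ and in the logarithm of the horizon. With a number of evaluations polynomial in $n$ and the horizon, the best ratio is $\Theta(n/\log n)$. These lower bounds are unconditional, and they use dependent durations and one very large rate. When the distribution is given as a list of scenarios and α-monotonicity fails by a fixed factor $\rho$, ratio $\rho$ is attainable in polynomial time and every smaller constant ratio is NP-hard.

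*Key words:* appointment scheduling; approximation; oracle complexity; cost sharing

---

## 1. Introduction and motivation.

An appointment schedule tells each of a sequence of jobs, such as surgeries, when to be ready for a single processor, such as an operating room. The dates are fixed before the durations are known. If job $i$ ends before the next appointment, the idle time is charged at an underage rate $u_i$. If it ends afterwards, the delay is charged at an overage rate $o_i$. The goal is to minimize the expected total cost.

Begen and Queyranne [2] showed that this problem has an integer optimal solution whenever the durations are integer. They also showed how to find one with polynomially many evaluations of the expected cost, for any joint distribution. The first result holds for all nonnegative rates. The second needs the rates to be *α-monotone*, which amounts to $u_k\le u_j+o_j$ for all $j<k$. This can fail when idle time is more expensive late in the sequence, for example because the last procedure involves a costly team. We ask how much of the algorithmic result survives without the condition.

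Our main result answers this question in the evaluation model of [2], for every approximation ratio. Let $h$ be the horizon, let $r>1$, and put
$$\kappa=\frac{r}{r-1}.$$

- For all nonnegative rates and all bounded integer durations, a randomized descent with $O(n^3h)$ evaluations returns an $r$-approximate schedule with probability at least $\kappa^{-n}$. A variant needs only $O(n^4\log(h+1))$ evaluations, but its computation between evaluations is not efficient (Theorem 5.1).
- No algorithm with $q$ evaluations can guarantee a success probability above $11n^2\kappa^2(q+1)\,\kappa^{-n}$. This holds even if all durations are at most $4n^2\kappa$ and lowering the single rate $u_n$ would restore α-monotonicity (Theorem 6.1).

Independent repetition of the descent is therefore optimal up to polynomial factors. For instance, a 2-approximation takes about $2^n$ evaluations. With a number of evaluations polynomial in $n$ and $h$, the best ratio is $\Theta(n/\log n)$ (Corollaries 5.1 and 6.1).

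The instances behind these lower bounds have exponentially many scenarios and an exponentially large rate $u_n$. We therefore also study mild violations. For any fixed $\rho>1$, exact minimization takes $\Omega(2^n/\sqrt n)$ evaluations when α-monotonicity may fail by the factor $\rho$ (Theorem 7.1). For an explicit list of scenarios, running the algorithm of [2] on adjusted rates gives ratio $\rho$. No smaller constant is possible in polynomial time unless P = NP (Theorem 7.2). Both of these lower bounds hold with durations in $\{0,1,2\}$. All our lower bounds use dependent durations.

Section 2 reviews earlier work and §3 fixes the model. In §4 we split the objective into monotone cost shares, on which the algorithms of §5 are based. Section 6 proves the matching lower bounds, §7 treats bounded violations, and §8 concludes.

## 2. Related literature.

Denton and Gupta [8] formulate appointment scheduling as a two-stage stochastic linear program. Begen and Queyranne [2] prove integrality and, for α-monotone rates, L-convexity. Begen et al. [3] replace the known distribution by samples, and Ge et al. [10] extend the results to piecewise linear costs.

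For linear costs, [10] and several distributionally robust studies, such as Jiang et al. [12], use the weaker condition $u_{i+1}\le u_i+o_i$. Schulz and Udwani [17] survey these assumptions. Each of our hard instances violates exactly one of these inequalities, so our lower bounds also mark the limit of the weaker condition.

Schulz and Udwani [17] allow arbitrary rates in a robust model with interval uncertainty, and give a 2-approximation for a fixed sequence. NP-hardness is known when the sequence must also be chosen (Kong et al. [13]; see also [17]). For a fixed sequence in the stochastic model with arbitrary rates, we know of no published approximation guarantee or lower bound on the number of evaluations.

The result closest in form to ours concerns a different problem. Esmer et al. [9] consider finding a small member of an upward closed family of subsets of an $n$-set by membership queries. They show that the optimal base of the exponential for ratio $r$ is $1+(r-1)^{r-1}/r^r$. For $r=2$ this base is $5/4$, whereas ours is $2$. To reach the larger base we hide an integer vector, with a specially chosen distribution, in place of a set.

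Several of our tools have precedents.

- The shares in §4 are an analogue of cross-monotonic cost shares (Moulin and Shenker [15]).
- Lowering a violating coordinate is the standard way to solve max-closed constraints (Jeavons and Cooper [11]).
- Eliminating candidates at a balanced point follows the fixed point algorithm of Chen et al. [6]. Our balanced point is a tropical median (Comăneci and Joswig [7]).
- Planting a solution that queries rarely detect is a standard technique; see, e.g., Svitkina and Fleischer [18]. Chakrabarty and Huang [5] use Möbius inversion to prove query lower bounds for coverage functions.
- The reduction in §7 adapts the label cover approach to red–blue covering problems (Carr et al. [4], Miettinen [14]).

## 3. Assumptions and notation.

We use the model of [2]. Jobs $1,\dots,n$ are processed in this order, and a dummy job $n+1$ marks the planned end. The durations $p_1,\dots,p_n$ are nonnegative integer random variables with an arbitrary joint distribution and largest values $\bar p_i$. The *horizon* $h$ is a given positive integer with $h\ge\sum_i\bar p_i$.

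A *schedule* is a vector $\mathbf A\in\mathbb R^{n+1}$ with $A_1=0$. Start and completion dates satisfy $S_1=0$, $C_i=S_i+p_i$ and $S_{i+1}=\max\{A_{i+1},C_i\}$. The earliness and tardiness of job $i$ are $E_i=(A_{i+1}-C_i)^+$ and $T_i=(C_i-A_{i+1})^+$. For rates $\mathbf u,\mathbf o\ge\mathbf 0$, the objective is
$$F(\mathbf A)=\mathbb E\sum_{i=1}^n(u_iE_i+o_iT_i).$$
Its minimum is denoted by OPT, and $\mathbf A$ is *$r$-approximate* if $F(\mathbf A)\le r\,\mathrm{OPT}$. We assume $u_n+o_n>0$, since otherwise job $n$ can be deleted.

In the *evaluation model*, an algorithm receives $n,h,\mathbf u,\mathbf o$ and may ask for the exact value $F(\mathbf A)$ at adaptively chosen schedules. Our lower bounds allow randomization, real queries and outputs, and unlimited computation.

The rates are *α-monotone* if there are numbers $0\le\alpha_i\le o_i$ for which $u_i+\alpha_i$ is nonincreasing in $i$. We use two results of [2].

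- For all nonnegative rates, some optimal schedule has all its dates in $[0,h]$ [2, Lemma 4.3].
- For α-monotone rates, an optimal schedule can be found with a number of evaluations and operations polynomial in $n$ and $\log h$ [2, Theorem 7.1].

Inequalities, ceilings and positive parts of vectors are taken componentwise. We write $|\mathbf v|$ for the sum of the components of $\mathbf v$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_J$ for the incidence vector of a set $J$. Finally, $\mathcal B=\{0\}\times\{0,\dots,h\}^n$.

## 4. Basic properties.

For a schedule and a realization of the durations, let
$$y_i=A_i-\sum_{k<i}p_k,\qquad M_i=\max_{k\le i}y_k\qquad(1\le i\le n+1),$$
and let $M_0=-\infty$. Note that $y_1=0$. Induction gives $S_i=M_i+\sum_{k<i}p_k$, which is the critical path formula of [2]. Hence
$$E_i=(y_{i+1}-M_i)^+=M_{i+1}-M_i,\qquad T_i=(M_i-y_{i+1})^+=M_{i+1}-y_{i+1}.\tag{1}$$

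We need the integrality theorem of [2] in the following form.

**Lemma 4.1 (Rounding).** *For every schedule $\mathbf A$ there is $\tau\in[0,1)$ with $F(\lceil\mathbf A-\tau\mathbf 1\rceil)\le F(\mathbf A)$. In particular, $\mathcal B$ contains an optimal schedule.*

*Proof.* The durations are integer, so the rounding replaces $y_i$ by $\lceil y_i-\tau\rceil$ and $M_i$ by $\lceil M_i-\tau\rceil$. By (1), the cost is linear in these quantities. Since $\int_0^1\lceil a-\tau\rceil\,d\tau=a$ for all real $a$, the average of $F(\lceil\mathbf A-\tau\mathbf 1\rceil)$ over $\tau$ equals $F(\mathbf A)$. For the last claim, round an optimal schedule with dates in $[0,h]$. □

We next divide the cost among the appointments. Each appointment pays for the idle time just before it, and for the later tardiness that this idle time adds.

**Definition 4.1.** The *share* of job $k\in\{1,\dots,n+1\}$ is
$$B_k(\mathbf A)=\mathbb E\Big[u_{k-1}(y_k-M_{k-1})^++\sum_{j=k}^n o_j\big(y_k-\max\{M_{k-1},y_{j+1}\}\big)^+\Big],$$
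where the first term is omitted for $k=1$. Job $k$ is *leading* for a pair of schedules $(\mathbf A,\mathbf A')$ if $A'_k-A_k=\max_l(A'_l-A_l)$.

**Lemma 4.2 (Cost Shares).**

(i) *The shares are nonnegative and sum to $F(\mathbf A)$.*

(ii) *If $k$ is leading for $(\mathbf A,\mathbf A')$, then $B_k(\mathbf A)\le B_k(\mathbf A')$.*

*Proof.* Nonnegativity is clear. By (1), the first terms sum to the underage cost. For the overage cost, observe that
$$\sum_{k=1}^j\big(y_k-\max\{M_{k-1},y_{j+1}\}\big)^+=\sum_{k=1}^j\big(\max\{M_k,y_{j+1}\}-\max\{M_{k-1},y_{j+1}\}\big)=T_j.$$
This proves (i).

Each term of $B_k$ is a nonnegative multiple of $(\min_{l\in J}(y_k-y_l))^+$ for some nonempty set $J$. It is therefore nondecreasing in the differences $A_k-A_l$. If $k$ is leading, then $A_k-A_l\le A'_k-A'_l$ for all $l$. This proves (ii). □

An evaluation reports only the total cost, but the shares can be recovered from such totals.

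**Lemma 4.3.** *For $\mathbf A\in\mathcal B$, all shares can be computed from $O(n^2)$ evaluations at integer schedules.*

*Proof.* Let $\Psi(\mathbf A)=\mathbb E S_{n+1}=\mathbb E M_{n+1}+\mathbb E\sum_ip_i$. The cost of job $n$ is $(u_n+o_n)S_{n+1}-u_nC_n-o_nA_{n+1}$, and $C_n\le2h$. Let $\mathbf A'$ be obtained from $\mathbf A$ by changing the last date to $2h$. Then
$$F(\mathbf A)-F(\mathbf A')=(u_n+o_n)(\Psi(\mathbf A)-2h)-o_n(A_{n+1}-2h).$$
Thus two evaluations determine $\Psi$ at any point of $\mathcal B$.

For a set $J$ of jobs containing job 1, let $\mathbf A^J\in\mathcal B$ be obtained by setting the dates outside $J$ to zero. Those jobs then have $y_l\le0=y_1$ and do not affect $M_{n+1}$. Consequently,
$$\mathbb E\Big(y_k-\max_{l\in J}y_l\Big)^+=\Psi(\mathbf A^{J\cup\{k\}})-\Psi(\mathbf A^J).$$
Each of the $O(n^2)$ terms of $B_2,\dots,B_{n+1}$ is a known multiple of such an expression. The remaining share is $B_1=F-\sum_{k\ge2}B_k$. □

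## 5. Algorithms.

Fix an optimal schedule $\mathbf A^*\in\mathcal B$. For a positive weight vector $\mathbf w\in\mathbb R^{n+1}$ with $|\mathbf w|=1$, let
$$V(\mathbf w)=\max_k B_k(\mathbf A^*)/w_k.$$
Call job $k$ *critical* at $\mathbf A$ if it maximizes $B_k(\mathbf A)/w_k$.

**Lemma 5.1.** *If some job is both critical at $\mathbf A$ and leading for $(\mathbf A,\mathbf A^*)$, then $F(\mathbf A)\le V(\mathbf w)$.*

*Proof.* For such a job $k$, Lemma 4.2 gives
$$F(\mathbf A)=\sum_l w_l\,\frac{B_l(\mathbf A)}{w_l}\le\frac{B_k(\mathbf A)}{w_k}\le\frac{B_k(\mathbf A^*)}{w_k}\le V(\mathbf w).\qquad\square$$

We give two ways to visit such a schedule without knowing $\mathbf A^*$. The first is the following.

**Descent.** Start from $\mathbf A=(0,h,\dots,h)$. Choose a critical job $k$. If $A_k>0$, decrease $A_k$ by one and repeat. Otherwise stop and return the cheapest schedule visited.

**Lemma 5.2 (Descent).** *The descent visits at most $nh+1$ schedules and returns one of cost at most $V(\mathbf w)$.*

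*Proof.* There can be at most $nh$ decreases. Initially $\mathbf A\ge\mathbf A^*$, and this persists as long as the chosen job has $A_k>A_k^*$. The descent cannot stop in such an iteration. Hence in some iteration $\mathbf A\ge\mathbf A^*$ and the chosen job has $A_k=A_k^*$. This job is leading for $(\mathbf A,\mathbf A^*)$, and Lemma 5.1 applies. □

The second method makes the number of evaluations logarithmic in $h$.

**Lemma 5.3 (Elimination).** *A schedule of cost at most $V(\mathbf w)$ can be found by computing the shares at no more than $n(n+1)\ln(h+1)+1$ points of $\mathcal B$.*

*Proof.* Let $\mathcal C\subseteq\mathcal B$ be nonempty. We claim that there is a *balanced point* $\mathbf A\in\mathcal B$, meaning that each job is leading for $(\mathbf A,\mathbf A')$ for at least a fraction $1/(n+1)$ of the schedules $\mathbf A'\in\mathcal C$. On $\mathbb Z^{n+1}$ define
$$g(\mathbf A)=\frac1{|\mathcal C|}\sum_{\mathbf A'\in\mathcal C}\max_l(A'_l-A_l)+\frac{1}{n+1}\sum_lA_l.$$
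This function is invariant under adding $\mathbf 1$, and $g(\mathbf A)\ge(\max_lA_l-\min_lA_l)/(n+1)$. So it has a minimizer $\mathbf A$ with $A_1=0$.

Let $\phi_k$ be the fraction of $\mathcal C$ for which $k$ is leading. By integrality, decreasing $A_k$ by one changes $g$ by $\phi_k-1/(n+1)$. Thus $\phi_k\ge1/(n+1)$ for all $k$. Moreover, $\phi_k>0$ implies $A_k\le h$, and $\phi_1>0$ implies $\mathbf A\ge\mathbf 0$. This proves the claim.

Now start with $\mathcal C=\mathcal B$. Find a balanced point $\mathbf A$ and a job $k$ critical at $\mathbf A$. Delete from $\mathcal C$ every $\mathbf A'$ for which $k$ is leading, and repeat until $\mathcal C$ is empty. Each round deletes at least a fraction $1/(n+1)$ of $\mathcal C$, and $|\mathcal B|=(h+1)^n$. This gives the stated bound on the number of rounds. Lemma 5.1 applies in the round that deletes $\mathbf A^*$, so we return the cheapest point visited. □

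It remains to choose the weights.

**Theorem 5.1 (Random Weights).** *Consider any nonnegative rates and any joint distribution of bounded integer durations. Draw $\mathbf w$ uniformly from $\Delta=\{\mathbf w\in\mathbb R_+^{n+1}:|\mathbf w|=1\}$. For every $r>1$, each of the two methods returns an $r$-approximate schedule with probability at least $(1-1/r)^n=\kappa^{-n}$.*

*The descent uses $O(n^3h)$ evaluations and a number of arithmetic operations polynomial in $n$ and $h$. The elimination method uses $O(n^4\log(h+1))$ evaluations. In particular, $O(\kappa^nn^4\log(h+1))$ evaluations suffice for success probability $1/2$.*

*Proof.* If $\mathrm{OPT}=0$, then $V(\mathbf w)=0$. Otherwise the vector $\mathbf b$ with $b_k=B_k(\mathbf A^*)/\mathrm{OPT}$ lies in $\Delta$. We have $V(\mathbf w)\le r\,\mathrm{OPT}$ exactly when $\mathbf w\ge\mathbf b/r$. These vectors form the simplex $\mathbf b/r+(1-1/r)\Delta$, whose volume relative to $\Delta$ is $(1-1/r)^n$.

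The counts follow from Lemmas 4.3, 5.2 and 5.3. The best of $\lceil\kappa^n\rceil$ independent runs fails with probability at most $1/e$. □

For large ratios there is also a simple deterministic choice of weights.

**Corollary 5.1.** *Under the same assumptions, for each integer $1\le L\le n+1$, at most $4^L$ deterministic runs of the descent give ratio $2\lceil(n+1)/L\rceil$. Hence ratio $O(n/\log n)$ is attainable with a number of evaluations and operations polynomial in $n$ and $h$.*

*Proof.* Divide the $n+1$ jobs into $L$ groups of size at most $\lceil(n+1)/L\rceil$, and let $g(k)$ be the group of job $k$. There are $\binom{2L}{L}\le4^L$ positive integer vectors $\mathbf c\in\mathbb Z^L$ with $|\mathbf c|\le2L$. For each of them, run the descent with $w_k=c_{g(k)}/N$, where
$$N=\sum_kc_{g(k)}\le2L\lceil(n+1)/L\rceil.$$
If $\mathrm{OPT}=0$, every run is optimal. Otherwise define $\mathbf b$ as above. One of the vectors tried is $c_j=1+\lfloor L\sum_{g(k)=j}b_k\rfloor$. It satisfies $b_k\le c_{g(k)}/L$ for all $k$, so $V(\mathbf w)\le(N/L)\,\mathrm{OPT}$. For the last claim take $L=\lceil\log_2(n+1)\rceil$. □

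## 6. Lower bounds on the number of evaluations.

From now on $n\ge2$ and $m=n-1$. All our hard instances have rates
$$\mathbf u=(1,\dots,1,U),\qquad\mathbf o=(0,\dots,0,1),\qquad U>1.\tag{2}$$

Fix a positive integer $H$. A *scenario* $(\mathbf z,z_n)$, with $\mathbf z\in\{0,\dots,H\}^m$ and $z_n\in\{0,1\}$, stands for the durations
$$p_i=H+z_i-z_{i-1}\in\{0,\dots,2H\},\qquad\text{where }z_0=0.$$
We write schedules as $A_{i+1}=iH+x_i$ and put $\mathbf x=(x_1,\dots,x_m)$. Then $y_{i+1}=x_i-z_i$. By (1), the cost in this scenario is
$$M+U(x_n-z_n-M)^++(M-x_n+z_n)^+,\qquad M=\max_{i\le m}(x_i-z_i)^+.\tag{3}$$

Call an integer schedule *regular* if $\mathbf x\le H\mathbf 1$ and $x_n=1$. The next lemma is read directly from (3).

**Lemma 6.1.**

(i) *In the* anchor *scenario $(H\mathbf 1,1)$, regular schedules cost $0$ and all other integer schedules cost at least $1$.*

(ii) *In a scenario with $z_n=1$, a regular schedule costs $2M$.*

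(iii) *In a scenario with $z_n=0$, a regular schedule costs $U$ if $\mathbf x^+\le\mathbf z$, and $2M-1\in[1,2H-1]$ otherwise.*

By (iii), a random $\mathbf z$ contributes a penalty proportional to its survival function. We show that this function can be positive on any prescribed finite *down-set*, and zero elsewhere. A down-set is a nonempty set $\mathcal D\subseteq\mathbb Z_+^m$ that contains every nonnegative integer vector below one of its members. Put $\gamma=1/(2m)$.

**Lemma 6.2 (Prescribed Survival Function).** *For every finite down-set $\mathcal D$ there is a random vector $\mathbf Z$ with values in $\mathcal D$ such that, for all $\mathbf v\in\mathbb Z_+^m$,*
$$\Pr\{\mathbf Z\ge\mathbf v\}=G_{\mathcal D}(\mathbf v):=\begin{cases}\gamma^{|\mathbf v|}&\text{if }\mathbf v\in\mathcal D,\\0&\text{otherwise.}\end{cases}$$

*Proof.* For $\mathbf z\in\mathbb Z^m_+$ let
$$\pi(\mathbf z)=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}G_{\mathcal D}(\mathbf z+\mathbf 1_J).$$
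If $\mathbf z\notin\mathcal D$, every term vanishes. If $\mathbf z\in\mathcal D$, then $\pi(\mathbf z)\ge\gamma^{|\mathbf z|}(2-(1+\gamma)^m)>0$, because $(1+\gamma)^m\le\sqrt e$. Telescoping in each coordinate gives $\sum_{\mathbf z\ge\mathbf v}\pi(\mathbf z)=G_{\mathcal D}(\mathbf v)$. Taking $\mathbf v=\mathbf 0$ shows that $\pi$ is a probability distribution. □

We describe distributions by positive weights on scenarios, and write $\Phi$ for $F$ multiplied by the total weight. Given $W,\eta>0$ and a down-set $\mathcal D\subseteq\{0,\dots,H\}^m$, the instance $I(\mathcal D)$ has horizon $2nH$, rates (2), and the following scenarios:

- the anchor scenario, with weight $W$;
- for each $i\le m$, the scenario $(H\mathbf 1-H\mathbf 1_{\{i\}},1)$, with weight $1/2$;
- the random scenario $(\mathbf Z,0)$, with $\mathbf Z$ from Lemma 6.2 and total weight $\eta$.

The total weight does not depend on $\mathcal D$. By Lemma 6.1, an integer schedule that is not regular has $\Phi\ge W$. A regular schedule has
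$$\Phi=|\mathbf x^+|+\eta\,U\,G_{\mathcal D}(\mathbf x^+)+\eta\,\theta\,\big(1-G_{\mathcal D}(\mathbf x^+)\big)\quad\text{for some }\theta\in[1,2H-1].\tag{4}$$

Fix $\mathcal D$. For a nonzero $\mathbf X\in\mathcal D$, the set $\mathcal D_{\mathbf X}=\{\mathbf v\in\mathcal D:\mathbf v\not\ge\mathbf X\}$ is again a down-set.

For any real schedule $\mathbf A$, the vectors $\lceil\mathbf x-\tau\mathbf 1\rceil^+$ with $\tau\ge0$ form a chain that ends at $\mathbf 0$. The *probe* of $\mathbf A$ is the largest vector of this chain that lies in $\mathcal D$. The next lemma shows that an evaluation can detect $\mathbf X$ only through this one vector.

**Lemma 6.3 (One Probe per Evaluation).** *Let $\mathbf X$ be a random nonzero element of $\mathcal D$ with $\Pr\{\mathbf X\le\mathbf v\}\le\varepsilon$ for all $\mathbf v\in\mathcal D$. Run any algorithm with at most $q$ evaluations on $I(\mathcal D_{\mathbf X})$. The probe of its output is at least $\mathbf X$ with probability at most $(q+1)\varepsilon$.*

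*Proof.* By (3), the value $F(\mathbf A)$ depends on the down-set only through the distribution of $M$ in the random scenario. For $\tau\ge0$,
$$\Pr\{M\le\tau\}=\Pr\{\mathbf Z\ge\lceil\mathbf x-\tau\mathbf 1\rceil^+\}.$$
Suppose the probe of $\mathbf A$ is not at least $\mathbf X$. Then every vector of the chain that lies in $\mathcal D$ also lies in $\mathcal D_{\mathbf X}$. So $G_{\mathcal D}$ and $G_{\mathcal D_{\mathbf X}}$ agree on the chain, and $F(\mathbf A)$ is the same in $I(\mathcal D)$ and $I(\mathcal D_{\mathbf X})$.

Fix the random choices of the algorithm and run it on $I(\mathcal D)$. Its queries and its output give at most $q+1$ probes, which do not depend on $\mathbf X$. With probability at least $1-(q+1)\varepsilon$, none of them is at least $\mathbf X$. In that event the run on $I(\mathcal D_{\mathbf X})$ receives the same answers and has the same output. Averaging over the random choices completes the proof. □

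**Proposition 6.1.** *Let $1\le s\le t$ be integers, let $1\le r<(t+1)/s$, and let $\mathcal D=\{\mathbf v\in\{0,\dots,H\}^m:|\mathbf v|\le t\}$. Let $\mathbf X$ and $\varepsilon$ be as in Lemma 6.3, with $|\mathbf X|=s$ always. For suitable $W,\eta,U$, every algorithm with at most $q$ evaluations returns an $r$-approximate schedule for $I(\mathcal D_{\mathbf X})$ with probability at most $(q+1)\varepsilon$.*

*Proof.* Take
$$W=t+1,\qquad\eta=\frac{t+1-rs}{4rH},\qquad U=2+\frac{t+1}{\eta\gamma^t}.$$
By (4), the regular schedule with $\mathbf x=\mathbf X$ has $\Phi\le s+2\eta H$. Hence every $r$-approximate schedule $\mathbf A$ has $\Phi(\mathbf A)\le r(s+2\eta H)<t+1$.

By Lemma 4.1, some rounding $\lceil\mathbf A-\tau\mathbf 1\rceil$ also has $\Phi<t+1=W$, and so it is regular. Let $\mathbf v=\lceil\mathbf x-\tau\mathbf 1\rceil^+$. The first term of (4) shows that $|\mathbf v|\le t$, so $\mathbf v\in\mathcal D$. The second term shows that $\mathbf v\notin\mathcal D_{\mathbf X}$, since $\eta U\gamma^t>t+1$. Thus $\mathbf v\ge\mathbf X$, and the probe of $\mathbf A$ is at least $\mathbf X$. Apply Lemma 6.3. □

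To match Theorem 5.1 we need a random vector that is as hard as possible to dominate. We give each coordinate an atom at zero and a geometric tail. The two are balanced so that our bound does not depend on how a probe spreads its total over the coordinates.

**Lemma 6.4 (Hidden Vector).** *For every $r>1$ there are an integer $0\le s\le2n^2/(r-1)$ and a random vector $\mathbf X\in\mathbb Z_+^m$ with $|\mathbf X|=s$ such that*
$$\Pr\{\mathbf X\le\mathbf v\}\le11n^2\kappa^{2-n}\qquad\text{for all }\mathbf v\in\mathbb Z_+^m\text{ with }|\mathbf v|\le rs.$$

*Proof.* Put $\delta=1/n$ and $a=(r-1)\delta$. Let $\beta_0=1$ and $\beta_j=1-e^{-\delta}$ for $j\ge1$. By telescoping,
$$\sum_{j=0}^l\beta_je^{\delta j}=e^{\delta l}\qquad(l\ge0).\tag{5}$$
Let $Y_1,\dots,Y_m$ be independent, with
$$\Pr\{Y_i=j\}=\frac{\beta_je^{-aj}}{\Lambda}\quad(j\ge0),\qquad\Lambda=1+\frac{1-e^{-\delta}}{e^a-1}.$$
From $\delta e^{-\delta}\le1-e^{-\delta}\le\delta$ and $a\le e^a-1\le ae^a$ we obtain
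$$\kappa\ \ge\ \Lambda\ \ge\ 1+\frac{e^{-r\delta}}{r-1}\ \ge\ 1+\frac{1-r\delta}{r-1}=\kappa(1-\delta).$$
Since $(1-1/n)^{n-1}\ge1/e$, it follows that $\Lambda^{-m}\le e\kappa^{-m}$.

For any integer $s\ge0$ and any $\mathbf v$ with $|\mathbf v|\le rs$,
$$\Pr\{\mathbf Y\le\mathbf v,\ |\mathbf Y|=s\}=\Lambda^{-m}e^{-r\delta s}\sum_{\substack{\mathbf 0\le\mathbf j\le\mathbf v\\|\mathbf j|=s}}\ \prod_{i=1}^m\beta_{j_i}e^{\delta j_i}\le\Lambda^{-m}e^{-r\delta s}e^{\delta|\mathbf v|}\le e\kappa^{-m}.\tag{6}$$
The first inequality drops the condition $|\mathbf j|=s$ and applies (5) in each coordinate.

We now choose $s$. We have $\Pr\{Y_i>0\}=1-1/\Lambda\le1/r$. Given $Y_i>0$, the mean of $Y_i$ is $1/(1-e^{-a})\le1+1/a$. Hence
$$\mathbb EY_i\le\frac{r-1+n}{r(r-1)}\le\frac n{r-1}.$$
By Markov's inequality, $|\mathbf Y|\le2n^2/(r-1)$ with probability at least $1/2$. This range contains at most $2n^2\kappa$ nonnegative integers. One of them, say $s$, therefore has $\Pr\{|\mathbf Y|=s\}\ge1/(4n^2\kappa)$.

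Let $\mathbf X$ be $\mathbf Y$ conditioned on $|\mathbf Y|=s$. By (6), $\Pr\{\mathbf X\le\mathbf v\}\le4en^2\kappa^{1-m}\le11n^2\kappa^{2-n}$. □

**Theorem 6.1 (Evaluation Lower Bound).** *Let $n\ge2$, $r>1$ and $\kappa=r/(r-1)$. For every randomized algorithm with at most $q$ evaluations, there is an instance with rates of the form (2) and jointly distributed integer durations at most $4n^2\kappa$ on which it returns an $r$-approximate schedule with probability at most*
$$11n^2(q+1)\,\kappa^{2-n}.$$
*In particular, success probability $1/2$ on all such instances requires $q+1\ge\kappa^{n-2}/(22n^2)$.*

*Proof.* Take $s$ and $\mathbf X$ from Lemma 6.4. If $s=0$, that lemma shows that the claimed bound is at least 1, and there is nothing to prove. Otherwise apply Proposition 6.1 with $H=t=\lfloor rs\rfloor\le2n^2\kappa$. The bound holds on average over $\mathbf X$, and therefore for some value of $\mathbf X$. □

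If only the order of the ratio matters, very short durations suffice.

**Corollary 6.1.** *Suppose that an algorithm with at most $q$ evaluations achieves ratio $r\ge1$, with probability at least $1/2$, on all instances with rates of the form (2) and jointly distributed durations in $\{0,1,2\}$. Then*
$$r>\frac{n-1}{2\lceil\log_2(q+1)\rceil+4}.$$
*Thus the ratio $O(n/\log n)$ of Corollary 5.1 has optimal order among algorithms whose number of evaluations is polynomial in $n$ and $h$.*

*Proof.* Let $s=\lceil\log_2(q+1)\rceil+2$ and $t=\lfloor m/2\rfloor$, and suppose $r\le m/(2s)$. Then $s\le t$ and $r<(t+1)/s$. Take $H=1$, and let $\mathbf X$ be uniform among the zero–one vectors with $s$ ones. For a zero–one vector $\mathbf v$ with $|\mathbf v|\le t$,
$$\Pr\{\mathbf X\le\mathbf v\}\le\binom ts\Big/\binom ms\le2^{-s}.$$
Proposition 6.1 bounds the success probability by $(q+1)2^{-s}\le1/4$, a contradiction. These instances have $h=2n$, which gives the last claim. □

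## 7. Bounded violations of α-monotonicity.

We now measure how far the rates are from being α-monotone.

**Definition 7.1.** The *violation factor* of $(\mathbf u,\mathbf o)$ is the least $\rho\ge1$ such that $u_k\le\rho(u_j+o_j)$ for all $j<k$. It is infinite if there is no such $\rho$.

For α-monotone rates, $u_k\le u_k+\alpha_k\le u_j+\alpha_j\le u_j+o_j$, so the violation factor is 1. The converse is the case $\rho=1$ of the next lemma. The rates (2) have violation factor $U$.

**Lemma 7.1.** *If the violation factor is at most $\rho<\infty$, there are α-monotone rates with $\mathbf u\le\mathbf u'\le\rho\mathbf u$ and $\mathbf o'=\rho\mathbf o$. Any optimal schedule for these rates is $\rho$-approximate for the original rates.*

*Proof.* Let $\mu_j=\max_{k\ge j}u_k$, $u'_j=\min\{\rho u_j,\mu_j\}$ and $\alpha_j=\mu_j-u'_j$. Since $u_j\le\mu_j\le\rho(u_j+o_j)$, we have $u_j\le u'_j$ and $0\le\alpha_j\le\rho o_j$. The sums $u'_j+\alpha_j=\mu_j$ are nonincreasing. The new objective $F'$ satisfies $F\le F'\le\rho F$, which gives the last claim. □

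However small the violation is, exact minimization already needs exponentially many evaluations.

**Theorem 7.1 (Exact Minimization).** *Let $\rho>1$ and $n\ge2$. Suppose that an algorithm with at most $q$ evaluations finds an optimal schedule, with probability at least $1/2$, on all instances with rates (2), $U=\rho$, and jointly distributed durations in $\{0,1,2\}$. Then*
$$q+1\ge\frac12\binom{n-1}{\lceil(n-1)/2\rceil}.$$

*Proof.* Let $H=1$, $s=\lceil m/2\rceil$ and $\mathcal D=\{\mathbf v\in\{0,1\}^m:|\mathbf v|\le s\}$. Let $\mathbf X$ be uniform among the zero–one vectors with $s$ ones. Choose $\eta$ with $\eta(\rho-1)\gamma^s>s$, and choose $W>s+\eta$.

Here $\theta=1$ in (4), so a regular schedule in $I(\mathcal D_{\mathbf X})$ has
$$\Phi=|\mathbf x^+|+\eta+\eta(\rho-1)G_{\mathcal D_{\mathbf X}}(\mathbf x^+).$$
This equals $s+\eta$ if $\mathbf x^+=\mathbf X$. Any other zero–one vector has more than $s$ ones or lies in $\mathcal D_{\mathbf X}$, and so gives a larger value. Integer schedules that are not regular also cost more.

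By Lemma 4.1, every optimal schedule therefore has a rounding with $\mathbf x^+=\mathbf X$, so its probe is at least $\mathbf X$. Apply Lemma 6.3 with $\varepsilon=1/\binom ms$. □

Finally, we show that the ratio in Lemma 7.1 is the best possible in polynomial time, even when the whole distribution is listed in the input.

A *label cover* instance consists of a bipartite graph with edge set $\mathcal E$, a finite label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices *satisfies* the edge $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$. We use the following theorem (Arora et al. [1], Raz [16]). For every $\delta>0$ there is a set $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or no labeling satisfies more than $\delta|\mathcal E|$ edges.

**Theorem 7.2 (Approximation Threshold).** *Fix a rational $\rho>1$. Consider instances with rational rates of violation factor at most $\rho$, whose distribution is given as a list of scenarios with rational probabilities. A $\rho$-approximate schedule can be found in polynomial time. For every fixed $r$ with $1\le r<\rho$, finding an $r$-approximate schedule is NP-hard. Hardness holds even for rates (2) with $U=\rho$, durations in $\{0,1,2\}$, and a list of equally likely scenarios with repetitions allowed.*

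*Proof.* The first claim follows from Lemma 7.1 and [2, Theorem 7.1], since an evaluation now takes polynomial time.

For hardness, choose an integer $L>2$ with $\rho(L-2)>r(L+4)$. Take a label cover instance for $\delta=1/(\rho^2L^5)$.

*Construction.* Let $H=1$ and $m=|\mathcal E||\Sigma|$, and identify the indices $1,\dots,m$ with the pairs $(e,\sigma)\in\mathcal E\times\Sigma$. For $e=(a,b)$, say that $(e,\sigma)$ *proposes* the label $\sigma$ for $a$ and the label $\pi_e(\sigma)$ for $b$. Let $Q_e=\{e\}\times\Sigma$. For each vertex $a$ on either side, let $Q_{a,\sigma}$ be the set of indices that propose $\sigma$ for $a$. Use the following scenarios:

- the anchor scenario, with weight $\lceil\rho L|\mathcal E|\rceil$;
- $(\mathbf 1-\mathbf 1_{Q_e},0)$ for each edge $e$, with weight $L$;
- $(\mathbf 1-\mathbf 1_{Q_{a,\sigma}},1)$ for each vertex $a$ and label $\sigma$, with weight equal to the degree of $a$.

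The weights are polynomially bounded integers, so they can be realized by repeating scenarios.

Given a regular schedule, call index $i\le m$ *selected* if $x_i=1$. Call edge $e$ *covered* if $Q_e$ contains a selected index. Let $c$ be the number of covered edges, and let $\ell(a)$ be the number of distinct labels that selected indices propose for $a$. By Lemma 6.1,
$$\Phi=Lc+\rho L(|\mathcal E|-c)+2\sum_{(a,b)\in\mathcal E}\big(\ell(a)+\ell(b)\big).\tag{7}$$

*Satisfiable case.* Take a labeling that satisfies every edge. For each $e=(a,b)$, select only the index $(e,\sigma)$ where $\sigma$ is the label of $a$. Then (7) gives $\Phi=(L+4)|\mathcal E|$.

*Unsatisfiable case.* Suppose that no labeling satisfies more than $\delta|\mathcal E|$ edges. We show that every schedule has $\Phi\ge\rho(L-2)|\mathcal E|$. By Lemma 4.1 it suffices to consider an integer schedule with $\Phi<\rho L|\mathcal E|$. Such a schedule is regular. By (7), at most $|\mathcal E|/L$ edges have $\ell(a)+\ell(b)>\rho L^2$.

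Label the vertices independently, each uniformly among its proposed labels, and arbitrarily if it has none. A covered edge with $\ell(a)+\ell(b)\le\rho L^2$ is satisfied with probability at least $1/(\ell(a)\ell(b))\ge1/(\rho^2L^4)$. So there are at most $\delta\rho^2L^4|\mathcal E|=|\mathcal E|/L$ such edges. Altogether $c\le2|\mathcal E|/L$, and (7) gives $\Phi\ge\rho(L-2)|\mathcal E|$.

By the choice of $L$, the cost of an $r$-approximate schedule distinguishes the two cases. □

**Remark 7.1.** In every construction of §§6 and 7, the inexpensive schedule has $A_{n+1}=nH+1$. Prescribing this date keeps that schedule feasible and only restricts the queries and outputs of an algorithm. All our lower bounds therefore also hold in the due date model of [2, §8].

## 8. Future work and conclusion.

For general joint distributions, the polynomial bound of Begen and Queyranne cannot be extended to any violation factor above one. For a fixed violation factor and an explicit list of scenarios, applying their algorithm to adjusted rates gives the best polynomial time ratio, unless P = NP. For unrestricted rates, an $r$-approximation takes $(r/(r-1))^n$ evaluations up to polynomial factors, and balancing cost shares against random weights attains this bound.

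We leave two questions open. The first is the number of evaluations needed for ratio $r$ when $1<r<\rho$ and the violation factor $\rho$ is fixed. Theorem 6.1 needs a large $\rho$, while Theorem 7.1 concerns only $r=1$. The second is whether one run of the method in Theorem 5.1 can be carried out in time polynomial in $n$ and $\log h$. Lemma 5.3 achieves such a bound only for the number of evaluations.
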